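# Optimal All-Time Convergence Rates for Convex Optimization with a Saturated Double Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hustig-Schultz and Sanfelice model accelerated gradient methods as feedback laws for a double integrator, and seek a convergence rate that holds for all time, without oscillations. We determine how fast such a rate can be when the input is bounded by $U$. We allow every causal deterministic algorithm that starts from rest and senses a convex objective with $M$-Lipschitz gradient along its trajectory, possibly with a velocity look-ahead of bounded horizon. A rate is a nonincreasing function $\rho$ such that the error is at most $MR^2\rho(s)$, with $s=t\sqrt{U/R}$, at all times, in all dimensions, and for every bound $R$ on the initial distance to the minimizer. If the objective may never increase, the optimal rate is $s^{-2}$. If it may, the optimal rate is $s^{-4}$ when one algorithm must serve all $R$, and $s^{-4}(\ln s)^{-2}$ when the algorithm may be tuned to $R$. In each case an explicit bang-bang algorithm attains the rate up to an absolute constant, and no rate of smaller order is attainable.

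## 1 Introduction

### 1.1 Background and Motivation

The heavy ball method [2] and the differential equations associated with Nesterov's method [3], [4], [5] describe a unit mass driven by a force computed from its velocity and from the gradient of an objective $L$. Hustig-Schultz and Sanfelice [1] use this description for design. Their plant is a double integrator, and a supervisor applies the Nesterov-type law

$$\ddot\xi+\frac{3}{t+2}\dot\xi+\frac{\zeta^2}{M}\nabla L\Big(\xi+\frac{t-1}{t+2}\dot\xi\Big)=0 \tag{1}$$

far from the minimizer and a heavily damped heavy ball law near it. Besides stability, they have two goals: an error bound valid at every instant, and the absence of oscillations. Their bound is of order $t^{-2}$ before the switch. After the switch it is exponential, with an exponent that depends on a quadratic growth constant.

To ask whether $t^{-2}$ can be improved, one must fix a time scale, since a change of time turns $t^{-2}$ into $t^{-p}$ for any $p$ [6]. The classical oracle lower bounds [7] do not apply, because a continuous trajectory observes infinitely many gradients. Muehlebach and Jordan [8] fix the time scale by normalizing the linearization at the minimizer, and bound the exponential rates of smooth autonomous systems. Their framework does not include switching algorithms such as [1], or the velocity resets used against oscillations in [9], [10]. The plant in [1] suggests a normalization that applies to all feedback laws, namely, a bound on the input.

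In discrete time, requiring a bound at every iterate is known to limit gradient descent with long steps [11], [12], [13] and the minimization of the gradient norm [14]. For the double integrator, the obstruction is the braking distance. A fast plant cannot stop when the objective unexpectedly turns upward, so every all-time error bound imposes a speed limit.

### 1.2 Contributions

Let $s=t\sqrt{U/R}$, where $U$ bounds the input and $R$ bounds the initial distance to the minimizer. Our results concern deterministic algorithms that start from rest. The error bounds have the form $MR^2\rho(s)$, with $\rho$ independent of $R$, the dimension, and the growth constant.

1) *The optimal rate without oscillations is $s^{-2}$.* The exponent 2 in [1] cannot be improved by any algorithm along which $L$ never increases, even in dimension one. Gradient descent, executed by bang-bang maneuvers, attains it.

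2) *The optimal global rate is $s^{-4}$.* One algorithm attains this rate for all $R$ at once, and reaches the minimizer in finite time under the assumptions of [1]. No single algorithm attains a rate $o(s^{-4})$ for all $R$.

3) *The optimal semiglobal rate is $s^{-4}(\ln s)^{-2}$.* Knowing $R$ gains a factor $\ln^2 s$, and no more. The algorithm nests one accelerated method inside another and moves under a prescribed speed schedule.

The lower bounds allow arbitrary memory and switching logic, as well as the look-ahead measurement in (1). To our knowledge, the three lower bounds and the upper bound in item 3) are new. The exponents of the other two upper bounds can be anticipated from [6]; see Section 3.

Several ingredients come from earlier work.

- Hidden orthogonal directions are from [7], and chains with dead zones appear in [15].
- Bounding a step by changing the objective just beyond the visited points is used in [11], [13].
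- Forcing a path of length $\sqrt m$ with $m$ orthogonal moves is the lower-bound idea in convex body chasing [16]. Path lengths of order $\sqrt{\ln(\text{condition number})}$ for gradient flow on quadratics appear in [17].
- Acceleration around an inexact inner solver follows [18], and acceleration with restricted step lengths is studied in [19]. The extra dissipation term that we use is familiar from [4], [20].

### 1.3 Notation

The Euclidean norm is $|\cdot|$, the inner product is $\langle\cdot,\cdot\rangle$, and $a_+:=\max\{a,0\}$. The minimum value of a function $F$ is $F^*$. The minimizer of $L$ is $z_1^*$, and $\Delta(x):=L(x)-L^*$.

For a $\mathcal C^1$ function $p:[0,\infty)\to\mathbb R$, the *running maximum* is $P(t):=\max_{[0,t]}p$, and $t$ is a *record time* if $p(t)=P(t)$. The function $P$ is locally Lipschitz. For almost every $t$, we have $\dot P(t)=\dot p(t)$ if $t$ is a record time and $\dot P(t)=0$ otherwise.

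## 2 Optimization with a Bounded Input

### 2.1 Problem Statement

Fix $M,U>0$. We use the class of objectives in [1].

**Assumption 2.1.** The function $L:\mathbb R^n\to\mathbb R$ is $\mathcal C^1$ and convex, $\nabla L$ is $M$-Lipschitz, and there exist a minimizer $z_1^*$ and $\alpha>0$ such that $\Delta(x)\ge\alpha|x-z_1^*|^2$ for all $x$.

The constant $\alpha$ may depend on $L$ and is unknown to the algorithm. Our upper bounds use it only for finite-time convergence. Our lower bounds use only strongly convex objectives.

**Problem 2.2.** Find the fastest bound on the error, valid at all times and independent of $n$ and $\alpha$, that a feedback law with input bounded by $U$ can guarantee, with and without oscillations.

### 2.2 Modeling

The plant starts from rest at a point that we take as the origin:

$$\dot z_1=z_2,\qquad \dot z_2=u,\qquad |u|\le U,\qquad z(0)=(0,0). \tag{2}$$

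Fix a look-ahead horizon $b\ge0$. The points sensed by a trajectory $z$ up to time $t$ are

$$\mathcal Y_t(z):=\{z_1(t')+\beta z_2(t') : 0\le t'\le t,\ |\beta|\le b\}.$$

Each lies within $bUt$ of $z_1([0,t])$. The heavy ball method uses $b=0$, and (1) uses $b=1$.

**Definition 2.3 (Algorithm).** An algorithm in dimension $n$ assigns to each $L$ satisfying Assumption 2.1 a nonempty set $\mathcal S(L)$ of solutions to (2) on $[0,\infty)$, subject to the following causality condition. If $z\in\mathcal S(L)$ and $\tilde L=L$ on an open set containing $\mathcal Y_t(z)$, then some $\tilde z\in\mathcal S(\tilde L)$ coincides with $z$ on $[0,t]$.

This covers every hybrid controller that reads $z$ and local information about $L$ at sensed points, provided that it respects the input bound and its maximal solutions exist for all $t\geq 0$. Solutions need not be unique.

**Definition 2.4 (Rates).** Let $\rho:[0,\infty)\to(0,\infty)$ be nonincreasing. An algorithm *has rate $\rho$ at radius $R$* if

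$$L(z_1(t))-L^*\le MR^2\rho\big(t\sqrt{U/R}\big)\qquad\forall t\ge0$$

for each $L$ with $|z_1^*|\le R$ and each $z\in\mathcal S(L)$. It is *oscillation-free at radius $R$* if $t\mapsto L(z_1(t))$ is nonincreasing for all such $L$ and $z$. The rate $\rho$ is

- *semiglobally attainable* if, for each $n$ and each $R>0$, some algorithm has rate $\rho$ at radius $R$;
- *attainable without oscillations* if, in addition, each of these algorithms can be chosen oscillation-free at radius $R$;
- *globally attainable* if, for each $n$, one algorithm has rate $\rho$ at every radius.

**Remark 2.5 (Normalization).** Measure length in units of $R$, time in units of $\sqrt{R/U}$, and the objective in units of $MR^2$. Then $M=U=R=1$, the function $\rho$ is unchanged, and $b$ becomes $b\sqrt{U/R}$. Since attainability involves all radii, in the lower bounds we may assume that $M=U=1$ and that $b$ is as small as we wish. If $b=0$, all radii are equivalent, so the semiglobal and oscillation-free lower bounds hold at each fixed radius.

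### 2.3 Design of the Algorithms

Our algorithms use $b=0$ and move the plant along *legs*. A leg of length $D$ joins two points, from rest to rest, along a straight segment. The plant accelerates at $U$ over the first half and brakes at $U$ over the second half, which takes time $2\sqrt{D/U}$. Gradients are read only at the endpoints.

If the durations of all legs have a finite sum, so do their lengths. The position then converges and the velocity tends to zero, and we set $u=0$ from the limiting time on. For each algorithm below, the error tends to zero along a subsequence of endpoints, so this limit is the minimizer.

#### 2.3.1 Design of $\mathcal K_1$

The algorithm $\mathcal K_1$ joins by legs the points

$$x_0=0,\qquad x_{k+1}=x_k-\tfrac1M\nabla L(x_k).$$

#### 2.3.2 Design of $\mathcal K_2$

The routine $\mathrm{Run}(y,N)$ is a variant of Nesterov's method. It starts with the plant at rest at $x_0=v_0=y$. For $k=1,\dots,N$, it sets

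$$\begin{aligned}
y_k&=x_{k-1}+\tau_k(v_{k-1}-x_{k-1}), &\tau_k&=\frac{4(k+1)}{k^2+9k-2},\\
x_k&=y_k-\tfrac1{2M}\nabla L(y_k), & v_k&=v_{k-1}+\tfrac{k+3}{4}(x_k-y_k),
\end{aligned}\tag{3}$$

and moves the plant along the legs $x_{k-1}\to y_k\to x_k$. Its output is $(x_N,v_N)$.

The algorithm $\mathcal K_2$ executes $\mathrm{Run}(\cdot,2^j)$ for $j=0,1,2,\dots$, each time from the current position.

#### 2.3.3 Design of $\mathcal K_3$

This algorithm depends on $R$, and we state it in the units $M=U=R=1$. Define the speed schedule

$$\nu(t):=\frac{40}{(t+2)\sqrt{\ln(t+2)}}.$$

The algorithm is an accelerated method in which each gradient step is replaced by a call to Run. Within limits, each extrapolation is sized so that the plant covers it at a speed comparable to $\nu$.

> **Algorithm $\mathcal K_3$.** Execute $\mathrm{Run}(0,9)$, call its output $(X_0,V_0)$, and set $A_0=9$. For $k=0,1,\dots$, with the plant at rest at $X_k$ at time $t_k$:
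>
> 1. Let $\sigma_k$ be the projection of $8\nu(t_k)^2/|V_k-X_k|\in(0,\infty]$ onto $[A_k^{-1/2},A_k^{-1/3}]$.
> 2. Let $N_k$ be the least positive integer with $\Lambda_k:=N_k(N_k+7)/16\ge A_k\sigma_k^2/2$. Set $\theta_k=\frac12(1+A_k\sigma_k/\Lambda_k)$.
> 3. Move along the *outer leg* to $Y_k=X_k+\frac{\sigma_k}{1+\sigma_k}(V_k-X_k)$.
> 4. Execute $\mathrm{Run}(Y_k,N_k)$, and call its output $(X_{k+1},V_k')$.
> 5. Set $V_{k+1}=V_k+\theta_k(V_k'-Y_k)$ and $A_{k+1}=A_k+\theta_k\Lambda_k$.

### 2.4 Main Result

**Theorem 2.6 (Optimal all-time rates).** *There is an absolute constant $C$ such that the following hold for all $M,U>0$ and $b\ge0$.*

1) *At every radius, $\mathcal K_1$ is oscillation-free and has rate $64/(s+9)^2$. Every rate attainable without oscillations satisfies*
$$\rho(s)\ge\frac4{81s^2}\qquad\forall s\ge1.$$

2) *At every radius, $\mathcal K_2$ has rate $C/(s+1)^4$. Every globally attainable rate satisfies*
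$$\limsup_{s\to\infty}s^4\rho(s)\ge12^{-4}.$$

3) *When tuned to $R$, $\mathcal K_3$ has rate $C/\big((s+2)^4\ln^2(s+2)\big)$ at radius $R$. Every semiglobally attainable rate satisfies*
$$\limsup_{s\to\infty}s^4(\ln s)^2\rho(s)\ge36^{-4}.$$

*Furthermore, let $L$ satisfy Assumption 2.1 with $|z_1^*|\le R$. Then all three algorithms keep $|z_1(t)-z_1^*|\le|z_1(0)-z_1^*|$. The plant is at rest at $z_1^*$ by time $24(M/\alpha)^{1/2}\sqrt{R/U}$ under $\mathcal K_1$, and by time $C(M/\alpha)^{1/4}\sqrt{R/U}$ under $\mathcal K_2$.*

## 3 Examples

The following examples place earlier guarantees on the scale of Theorem 2.6.

**Example 3.1 (The uniting algorithm).** For solutions starting from rest, the bound stated in [1] before the switch is $4cMR^2/(\zeta^2(t+2)^2)$, with $c\ge1$. For $L(x)=\frac M2|x-z_1^*|^2$ and $|z_1^*|=R$, the initial input in (1) has norm $\zeta^2R$. The input bound therefore requires $\zeta^2\le U/R$, and the stated bound is at least

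$$\frac{4MR^2}{(s+2\sqrt{U/R})^2}.$$

By Theorem 2.6, this order in $s$ is the best compatible with a monotone error. Without monotonicity, the exponent can be doubled, but not increased further.

**Example 3.2 (Time-rescaled flows).** By [6], the equation

$$\ddot\xi+\frac{p+1}t\dot\xi+\kappa p^2t^{p-2}\nabla L(\xi)=0$$

gives $\Delta\le R^2/(2\kappa t^p)$. Since $|\nabla L|^2\le2M\Delta$, its gradient term has norm at most $p^2R\sqrt{\kappa M}\,t^{p/2-2}$. This estimate stays bounded for $p=4$ and grows for $p>4$. Theorem 2.6 shows that no redesign with bounded input attains an exponent $p>4$, and also that $p=4$ can be beaten by a factor $\ln^2s$.

Similarly, $\mathcal K_1$ moves at a mean speed proportional to $|\nabla L|^{1/2}$, like the rescaled gradient flow with rate $t^{-2}$ in [6].

## 4 Proof of Theorem 2.6

The proof is organized as follows.

- Sections 4.1–4.3 establish the properties of $\mathcal K_1$, $\mathcal K_2$, and $\mathcal K_3$.
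- Section 4.4 proves the lower bound without oscillations.
- Section 4.5 derives a speed limit from any rate and constructs objectives that force a long path.
- Section 4.6 combines these to prove the remaining lower bounds.

Throughout, $M=U=1$. In Sections 4.1–4.3 we also take $R=1$, so that $|z_1^*|\le1$. We use the standard inequalities $|\nabla L(x)|^2\le2\Delta(x)\le|x-z_1^*|^2$. The first one and the Lipschitz continuity of $\nabla L$ give

$$\sqrt{\Delta(x')}\le\sqrt{\Delta(x)}+|x'-x|/\sqrt2. \tag{4}$$

By convexity, upper bounds on $\Delta$ or on the distance to $z_1^*$ that hold at both ends of a leg hold along the whole leg.

### 4.1 Properties of $\mathcal K_1$

**Proposition 4.1.** *Under $\mathcal K_1$, the error is nonincreasing and at most $64/(t+9)^2$, the distance to $z_1^*$ never exceeds its initial value, and the legs last at most $24\alpha^{-1/2}$ in total.*

*Proof.* Let $g_k=\nabla L(x_k)$ and $\Delta_k=\Delta(x_k)$, and let $t_k$ be the arrival time at $x_k$. For $h\in[0,1]$,

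$$\frac d{dh}L(x_k-hg_k)\le-(1-h)|g_k|^2.$$

Hence the error is nonincreasing and $\Delta_k-\Delta_{k+1}\ge|g_k|^2/2$. Since $\langle g_k,x_k-z_1^*\rangle\ge\Delta_k\ge|g_k|^2/2$, we have $|x_{k+1}-z_1^*|\le|x_k-z_1^*|$. It follows that $\Delta_k\le|g_k|\le1$ and $\Delta_k\to0$. Also, $t_{k+1}-t_k=2|g_k|^{1/2}\le2$.

As long as the error is positive,

$$\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\ge\frac{|g_k|^2}{4\Delta_k^{3/2}}\ge\frac{t_{k+1}-t_k}8.$$

Thus $\Delta_k^{-1/2}\ge\sqrt2+t_k/8\ge(t_{k+1}+9)/8$, which gives the rate on $[t_k,t_{k+1}]$.

The same inequality shows that the first index $k_0$ with $\Delta_{k_0}\le\alpha$ has $t_{k_0}\le8\alpha^{-1/2}$. Convexity and quadratic growth give $|g_k|\ge\sqrt{\alpha\Delta_k}$, so

$$\Delta_k^{1/4}-\Delta_{k+1}^{1/4}\ge\frac{|g_k|^2}{8\Delta_k^{3/4}}\ge\frac{\alpha^{3/4}}{16}(t_{k+1}-t_k).$$

Summing over $k\ge k_0$ bounds the remaining time by $16\alpha^{-1/2}$. ∎

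### 4.2 Properties of Run and $\mathcal K_2$

We need an estimate that is preserved when one accelerated method is nested in another, and that also controls the lengths of the legs.

**Definition 4.2.** A tuple $(x,v,A,E)$ with $A,E\ge0$ is *certified from $y$* if

$$2A\big(L(x)-L(w)\big)+|v-w|^2+|v-x|^2+E\le|y-w|^2\qquad\forall w\in\mathbb R^n. \tag{5}$$

The tuple $(y,y,0,0)$ is certified from $y$. So is $(x,x,\frac12,\frac12|x-y|^2)$, where $x=y-\frac12g$ and $g=\nabla L(y)$. To see this, add

$$L(x)-L(w)\le\langle g,y-w\rangle-\tfrac38|g|^2\quad\text{and}\quad|x-w|^2=|y-w|^2-\langle g,y-w\rangle+\tfrac14|g|^2.$$

**Lemma 4.3 (Composition).** *Let $(x,v,A,E)$ be certified from $y_0$. Let $\Lambda>0$ and $\theta\ge1$ satisfy $2\theta(\theta-1)\Lambda\le A$, and set*

$$\tau=\frac{(2\theta-1)\Lambda}{A+(2\theta-1)\Lambda},\qquad y=x+\tau(v-x).$$

*If $(x',v',\Lambda,E')$ is certified from $y$, then*

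$$\Big(x',\ \ v+\theta(v'-y),\ \ A+\theta\Lambda,\ \ E+\tau|v-x|^2+\big(\tfrac A\Lambda+\theta\big)E'\Big)$$

*is certified from $y_0$.*

The proof is in Appendix A.

**Lemma 4.4 (Properties of Run).** *For $\mathrm{Run}(y,N)$ there is $E\ge0$ such that:*

(a) *$(x_N,v_N,N(N+7)/16,E)$ is certified from $y$;*

(b) *the run lasts at most $7N^{1/2}E^{1/4}$;*

(c) *throughout the run, $\Delta(z_1)\le4\Delta(y)$ and $|z_1-z_1^*|\le|y-z_1^*|$.*

*Proof.* Let $a_k=k(k+7)/16$. At step $k$, apply Lemma 4.3 to the gradient step, with $A=a_{k-1}$, $\Lambda=\frac12$, and $\theta=(k+3)/4$. Its hypothesis reads $(k+3)(k-1)\le(k-1)(k+6)$, its formulas are those in (3), and $a_{k-1}+\theta\Lambda=a_k$. Hence $(x_k,v_k,a_k,E_k)$ is certified from $y$, where $E_0=0$ and

$$E_k-E_{k-1}=\frac{|y_k-x_{k-1}|^2}{\tau_k}+a_k|x_k-y_k|^2\ge\frac k4\Big(|y_k-x_{k-1}|^2+|x_k-y_k|^2\Big).$$

Here we used $\tau_k\le4/k$. This proves (a), with $E=E_N$.

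Write the duration of a leg of length $D$ in step $k$ as $2(kD^2)^{1/4}k^{-1/4}$. By Hölder's inequality, the total duration is at most

$$2(4E)^{1/4}\Big(2\sum_{k\le N}k^{-1/3}\Big)^{3/4}\le2(4E)^{1/4}(3N^{2/3})^{3/4}\le7N^{1/2}E^{1/4}.$$

For (c), take $w=y$ in (5). This gives $L(x_k)\le L(y)$ and $|v_k-x_k|^2\le2a_k\Delta(y)$. Moreover,

$$2a_{k-1}\tau_k^2=\frac{2(k+1)^2(k^2+5k-6)}{(k^2+9k-2)^2}\le2.$$

Hence $|y_k-x_{k-1}|^2\le2\Delta(y)$, and (4) gives $\Delta(y_k)\le4\Delta(y)$.

Finally, $w=z_1^*$ in (5) places every $v_k$ in the ball of radius $|y-z_1^*|$ about $z_1^*$. If $x_{k-1}$ lies in this ball, so does the convex combination $y_k$. The certificate of the gradient step then places $x_k$ there too. ∎

**Proposition 4.5.** *Under $\mathcal K_2$, the error is at most $C/(t+1)^4$, the distance to $z_1^*$ never exceeds its initial value, and the legs last at most $C\alpha^{-1/4}$ in total.*

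*Proof.* Let $p_j$ be the starting point of run $j$, and let $d_j=|p_j-z_1^*|$. Lemma 4.4(c) gives the claim about distances, so $d_j\le1$. By Lemma 4.4(a) with $w=z_1^*$,

$$\Delta(p_{j+1})\le8\cdot4^{-j}d_j^2\qquad\text{and}\qquad E\le d_j^2.$$

Run $j$ therefore lasts at most $7\cdot2^{j/2}d_j^{1/2}$.

Since $\Delta(p_0)\le\frac12$, we have $\Delta(p_j)\le32\cdot4^{-j}$ for all $j\ge0$. During run $j$, the error is thus at most $128\cdot4^{-j}$, while

$$t+1\le1+7\sum_{i\le j}2^{i/2}\le25\cdot2^{j/2}.$$

This gives the rate.

Let $j_0$ be the least index with $4^{j_0}\ge512/\alpha$. For $j\ge j_0$, quadratic growth gives $d_{j+1}\le d_j/8$, so the bound on the duration at least halves from one run to the next. The total duration is $O(2^{j_0/2})=O(\alpha^{-1/4})$. ∎

### 4.3 Properties of $\mathcal K_3$

Let $D_k=|Y_k-X_k|$. Call outer leg $k$ *long* if $\sigma_k<A_k^{-1/3}$. All time not spent on long legs is called *overhead*.

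**Lemma 4.6.** *Under $\mathcal K_3$, the distance to $z_1^*$ never exceeds its initial value. There are $\delta_k\ge0$ with $\sum_k\delta_k\le1$ such that, for each $k$:*

(a) *$A_k(1+\sigma_k/2)\le A_{k+1}\le\frac32A_k$, $\ \Delta(X_k)\le1/(2A_k)$, and $D_k\le(\sigma_k\delta_k)^{1/2}$;*

(b) *iteration $k$ lasts at most $22$, and its overhead is at most $22A_k^{1/6}\sigma_k^{3/4}\delta_k^{1/4}$;*

(c) *if outer leg $k$ is long, its mean speed is at least $\nu(t_k)$;*

(d) *during iteration $k$, $\ \Delta(z_1)\le2\big(2A_k^{-1/2}+8\nu(t_k)^2\big)^2$.*

*Proof.* Since $A_k\ge9$, we have $\sigma_k<\frac12$. Also $A_k\sigma_k^2\ge1$. The sequence $N(N+7)/16$ starts at $\frac12$, and its consecutive ratios are less than $4$. Therefore

$$\tfrac12A_k\sigma_k^2\le\Lambda_k\le2A_k\sigma_k^2\le A_k\sigma_k. \tag{6}$$

It follows that $\theta_k\ge1$ and

$$2\theta_k(\theta_k-1)\Lambda_k\le\tfrac12(2\theta_k-1)^2\Lambda_k=\frac{A_k^2\sigma_k^2}{2\Lambda_k}\le A_k.$$

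So Lemma 4.3 applies, with $\tau=\sigma_k/(1+\sigma_k)$ and with the certificate $(X_{k+1},V_k',\Lambda_k,E_k')$ from Lemma 4.4. By induction, $(X_k,V_k,A_k,E_k)$ is certified from $0$, with increments

$$\delta_k:=E_{k+1}-E_k\ge\frac{D_k^2}{\sigma_k}+\frac{E_k'}{2\sigma_k^2}. \tag{7}$$

Taking $w=z_1^*$ in (5) gives

$$\sum_k\delta_k\le1,\qquad\Delta(X_k)\le\frac1{2A_k},\qquad|V_k-X_k|\le1,\qquad|V_k-z_1^*|\le|z_1^*|.$$

The claim about distances follows by induction from the last inequality and Lemma 4.4(c). Item (a) follows from (6), (7), and $\theta_k\Lambda_k=(\Lambda_k+A_k\sigma_k)/2$.

For (b), we have $N_k\le4\Lambda_k^{1/2}\le4\sqrt2\,\sigma_kA_k^{1/2}$ and $E_k'\le2\sigma_k^2\delta_k$. By Lemma 4.4(b), the inner run lasts at most $20\sigma_kA_k^{1/4}\delta_k^{1/4}$. Since $\sigma_k\le A_k^{-1/3}$, this is at most $20$, and also at most $20A_k^{1/6}\sigma_k^{3/4}\delta_k^{1/4}$. The outer leg lasts at most $2(\sigma_k\delta_k)^{1/4}\le2$. If it is not long, then $\sigma_k^{-1/2}=A_k^{1/6}$, so $2(\sigma_k\delta_k)^{1/4}=2A_k^{1/6}\sigma_k^{3/4}\delta_k^{1/4}$.

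For (c), a long leg has $\sigma_k|V_k-X_k|\ge8\nu(t_k)^2$, so $D_k\ge4\nu(t_k)^2$. Its mean speed is $\sqrt{D_k}/2$.

For (d), the choice of $\sigma_k$ gives $D_k\le\max\{8\nu(t_k)^2,A_k^{-1/2}\}$. By (4), both $\Delta(X_k)$ and $\Delta(Y_k)$ are at most $\frac12(2A_k^{-1/2}+8\nu(t_k)^2)^2$. Now apply Lemma 4.4(c). ∎

**Proposition 4.7.** *Under $\mathcal K_3$, the error is at most $C/\big((t+2)^4\ln^2(t+2)\big)$ for all $t\ge0$.*

*Proof.* Since $A_{k+1}\ge A_k+\sqrt{A_k}/2$, we have $\Delta(X_k)\to0$. The error is thus zero from time $\sup_kt_k$ on, if that time is finite. The error is always at most $\frac12$. It therefore suffices to consider $T\in[t_K,t_{K+1}]$ with $T\ge T_0$, for an absolute constant $T_0\geq 44$ chosen below. We claim that

$$A_K>T^5. \tag{8}$$

Suppose not. Since $\ln(1+\sigma/2)\ge2\sigma/5$ on $[0,\frac12]$, Lemma 4.6(a) gives

$$\sum_{k\le K}\sigma_k\le\tfrac52\ln(A_{K+1}/9)\le16\ln T.$$

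By the Cauchy–Schwarz inequality,

$$\sum_{k\le K}D_k\le4\sqrt{\ln T}. \tag{9}$$

The initial run lasts at most $21$. By Lemma 4.6(b) and Hölder's inequality, the overhead in $[0,T]$ is at most

$$21+22\,T^{5/6}(16\ln T)^{3/4}.$$

Choose $T_0$ so that this is at most $H:=T^{9/10}-2$ for all $T\ge T_0$. Long legs then occupy a subset of $[0,T]$ of measure at least $T-H$. Since $\nu$ is decreasing, Lemma 4.6(c) shows that their total length is at least

$$\int_H^T\nu(t)\,dt\ge80\big(1-\sqrt{0.9}\big)\sqrt{\ln T}>4\sqrt{\ln T}.$$

This contradicts (9) and proves (8).

Finally, $t_K\ge T-22$, so Lemma 4.6(d) gives $\Delta(z_1(T))\le2\big(2T^{-5/2}+8\nu(T-22)^2\big)^2$, which has the required order. ∎

### 4.4 Lower Bound without Oscillations

The lower bounds rest on one property of (2). If $p=\langle e,z_1\rangle$ for a unit vector $e$, and $\omega:=\dot p(t)\ge0$, then $|\ddot p|\le1$ implies

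$$p(t+\omega)\ge p(t)+\omega^2/2. \tag{10}$$

**Proposition 4.8.** *If $\rho$ is attainable without oscillations, then $\rho(T)\ge4/(81T^2)$ for all $T\ge1$.*

*Proof.* Take $n=1$ and an algorithm that is oscillation-free and has rate $\rho$ at radius $1$. The plant can never pass a minimizer in $[0,1]$, since the error would increase afterwards.

Let $g=2/(9T^2)$, $c_0=1-g$, and $0<\mu\le g$. For $c\in[0,c_0]$, define

$$L_c(x)=-gx+\frac\mu2x^2+\frac{1-\mu}2(x-c)_+^2.$$

This function is strongly convex and has a $1$-Lipschitz derivative. Its minimizer is $g+(1-\mu)c\in[c,c+g]\subset[0,1]$.

Take $z\in\mathcal S(L_{c_0})$. Let $t\le T$ be a record time of $z_1$ with $z_1(t)+bT<c_0$. For $c\in(z_1(t)+bT,c_0)$, the functions $L_c$ and $L_{c_0}$ agree on $(-\infty,c)\supset\mathcal Y_t(z)$. Some solution for $L_c$ therefore coincides with $z$ on $[0,t]$. It never passes $c+g$, so (10) gives $z_1(t)+z_2(t)^2/2\le c+g$. Letting $c$ decrease to $z_1(t)+bT$ yields

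$$z_2(t)\le\sqrt{2(g+bT)}. \tag{11}$$

We have $T\sqrt{2g}=\frac23<c_0$. For small $b$, integrating (11) along the running maximum therefore gives $z_1(T)\le T\sqrt{2(g+bT)}$. Hence

$$\rho(T)\ge L_{c_0}(z_1(T))-L_{c_0}(1)\ge g-gT\sqrt{2(g+bT)}-\frac\mu2-\frac{g^2}2.$$

Let $\mu\to0$ and, by Remark 2.5, $b\to0$. We obtain $\rho(T)\ge g/3-g^2/2\ge2g/9=4/(81T^2)$. ∎

### 4.5 A Speed Limit and a Family of Hard Objectives

For a function $F$, a unit vector $e$, and $c\ge0$, write

$$F^{e,c}(x):=F(x)+\tfrac14(\langle e,x\rangle-c)_+^2.$$

We call the added term a *wall*.

**Lemma 4.9 (Speed limit).** *Let an algorithm have rate $\rho$ at radius $R$. Let $F$ be strongly convex with $\frac12$-Lipschitz gradient, let $z\in\mathcal S(F)$, and let $t$ be a record time of $p=\langle e,z_1\rangle$. Suppose that the minimizer of $F^{e,c}$ has norm at most $R$ for all $c>p(t)+bt$ sufficiently close to $p(t)+bt$. Then*

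$$\dot p(t)\le\sqrt{2bt}+3R^{1/2}\rho\big(t/\sqrt R\big)^{1/4}.$$

*Proof.* Let $\omega=\dot p(t)\ge0$, and take such a $c$. The function $G=F^{e,c}$ satisfies Assumption 2.1 and equals $F$ on an open half-space containing $\mathcal Y_t(z)$. Choose $\tilde z\in\mathcal S(G)$ coinciding with $z$ on $[0,t]$. Set

$$x=\tilde z_1(t),\qquad x'=\tilde z_1(t+\omega),\qquad h=(\langle e,x'\rangle-c)_+.$$

The wall equals $0$ at $x$, equals $h^2/4$ at $x'$, and is at most $h^2/16$ at their midpoint. By the convexity of $F$ and the rate for $G$,

$$\frac{h^2}8\le G(x)+G(x')-2G\Big(\frac{x+x'}2\Big)\le G(x)+G(x')-2G^*\le2R^2\rho\big(t/\sqrt R\big).$$

By (10), $h\ge p(t)+\omega^2/2-c$. Letting $c$ decrease to $p(t)+bt$ gives $\omega^2\le2bt+8R\rho(t/\sqrt R)^{1/2}$. ∎

Next, we construct objectives that reveal each new direction only after the plant has traveled along the previous one. Fix an integer $K\ge1$ and lengths $r_1,\dots,r_K\ge r>0$. Set

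$$R_k=3\Big(\sum_{j\le k}r_j^2\Big)^{1/2},\qquad\varepsilon=\frac{r^24^{-K}}{36},\qquad\mu=\min\Big\{\frac14,\frac\varepsilon{R_K^2}\Big\}.$$

For $k\le K$ and orthonormal vectors $e_1,\dots,e_k$, let $\eta_0=0$ and $\eta_j(x)=3-\langle e_j,x\rangle/r_j$. Define

$$F_k(x)=\frac\mu2|x|^2+\frac{r^2}{72}\sum_{j=1}^k\big(\eta_j(x)-2\eta_{j-1}(x)\big)_+^2. \tag{12}$$

**Lemma 4.10.** *The following hold.*

(a) *$F_k$ is strongly convex and has a $\frac12$-Lipschitz gradient.*

(b) *For $c\ge0$, the minimizers of $F_k$ and $F_k^{e_k,c}$ have norm at most $R_k$. The latter also has norm at most $R_{k-1}+c+r$.*

(c) *If $\langle e_k,x\rangle\le r_k$, then $F_k(x)-F_k^*>\varepsilon$.*

*Proof.* The affine map $x\mapsto(\eta_j-2\eta_{j-1})_{j\le k}$ is $(3/r)$-Lipschitz. The second term in (12) thus has a $\frac14$-Lipschitz gradient, which gives (a).

For (b), project $x$ onto the box $\{\sum_{j\le k}\xi_je_j:0\le\xi_j\le3r_j\}$. This increases neither $|x|$ nor the wall. It replaces $\eta_j$ by $\pi(\eta_j)$, where $\pi$ is the projection onto $[0,3]$.

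If $\pi(a)-2\pi(a')>0$, then $\pi(a)>0$ and $\pi(a')<3$, so $\pi(a)\le a$ and $\pi(a')\ge a'$. Hence no term of (12) increases. By uniqueness, both minimizers lie in the box. At the minimizer of $F_k^{e_k,c}$, the wall is at most $F_k^{e_k,c}(0)=r^2/8$, so the $e_k$-coordinate is at most $c+r$.

For (c), we have

$$2\le\eta_k=\sum_{j\le k}2^{k-j}(\eta_j-2\eta_{j-1}).$$

Some difference $\eta_j-2\eta_{j-1}$ is therefore at least $2^{1-k}$, and $F_k(x)\ge2\varepsilon$. All $\eta_j$ vanish at $\sum_j3r_je_j$, so $F_k^*\le\mu R_k^2/2\le\varepsilon/2$. ∎

**Lemma 4.11 (Forced travel).** *Let $T>0$, $n\ge K+2T^2/r$, and $7bT\le r$. Suppose that an algorithm guarantees $F_k(z_1(T))-F_k^*\le\varepsilon$ for all $k\le K$, all orthonormal $e_1,\dots,e_k$, and all $z\in\mathcal S(F_k)$. Then there are orthonormal $e_1,\dots,e_K$, solutions $z^k\in\mathcal S(F_k)$, and times $0=t_0<t_1<\dots<t_K\le T$ such that the running maximum $P_k$ of $\langle e_k,z_1^k\rangle$ satisfies*

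$$P_k(t_{k-1})\le r/2,\qquad P_k(t_k)=r_k.$$

*Proof.* Start with any unit vector $e_1$ and any $z^1\in\mathcal S(F_1)$. Suppose that $z^k$ has been chosen with $P_k(t_{k-1})\le r/2$. Let $t_k$ be the first time at which $\langle e_k,z_1^k\rangle=r_k$. By Lemma 4.10(c), this time exists and $t_{k-1}<t_k\le T$.

If $k<K$, let $h=r/(2T)$. Choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the points $z_1^k(ih)$ for integers $i$ with $0<ih\le T$. There are fewer than $n$ such constraints. The speed is at most $T$ on $[0,T]$, so $|\langle e_{k+1},z_1^k\rangle|\le r/2$ there.

Along $z_1^k([0,t_k])$ we now have $\eta_{k+1}\le\frac72$ and $\eta_k\ge2$, so $\eta_{k+1}-2\eta_k\le-\frac12$. This function is $(3/r)$-Lipschitz and $3bT/r<\frac12$, so it is negative on an open set containing $\mathcal Y_{t_k}(z^k)$. On that set, $F_{k+1}=F_k$. Causality gives $z^{k+1}\in\mathcal S(F_{k+1})$ equal to $z^k$ on $[0,t_k]$, and hence $P_{k+1}(t_k)\le r/2$. ∎

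### 4.6 Semiglobal and Global Lower Bounds

**Proposition 4.12.** *Let $\rho$ be semiglobally attainable. For each integer $m\ge1$ and each $T>0$,*

$$\rho(T)\le\frac{4^{-m}}{324\,m}\quad\Longrightarrow\quad\int_0^T\rho(t)^{1/4}dt\ge\frac{\sqrt m}{18}. \tag{13}$$

*Consequently, $\limsup_{s\to\infty}s^4(\ln s)^2\rho(s)\ge36^{-4}$.*

*Proof.* Take $K=m$ and $r_j=r=1/(3\sqrt m)$. Then $R_k\le1$ and $\varepsilon=4^{-m}/(324m)$. Choose $n$ and $b$ as in Lemma 4.11, and an algorithm with rate $\rho$ at radius $1$. If $\rho(T)\le\varepsilon$, that lemma applies.

By Lemmas 4.9 and 4.10(b), $\dot P_k(t)\le\sqrt{2bt}+3\rho(t)^{1/4}$ almost everywhere. Integrating over $[t_{k-1},t_k]$ and summing gives

$$\frac{\sqrt m}6=\frac{mr}2\le T\sqrt{2bT}+3\int_0^{t_m}\rho(t)^{1/4}dt. \tag{14}$$

Since $t_m\le T$, letting $b\to0$ proves (13).

Now suppose that $\rho(s)\le\gamma s^{-4}(\ln s)^{-2}$ for all large $s$. Take $m=\lceil\ln T\rceil$. Since $4^{-m}\ge\frac14T^{-\ln4}$, the premise of (13) holds for large $T$. Hence

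$$\frac{\sqrt{\ln T}}{18}\le O(1)+2\gamma^{1/4}\sqrt{\ln T},$$

which forces $\gamma\ge36^{-4}$. ∎

For the global bound, we first delay the plant and then reveal one very long stretch. A wall could appear anywhere on this stretch, so the plant must obey the speed limit for the distance it has covered so far.

**Proposition 4.13.** *If $\rho$ is globally attainable, then $\limsup_{s\to\infty}s^4\rho(s)\ge12^{-4}$.*

*Proof.* Otherwise, there is $s_0\ge1$ such that $\rho(s)\le(12s)^{-4}$ for all $s\ge s_0$. Fix $m$ so large that

$$\frac{\sqrt m}6\ge\frac12+6s_0\rho(0)^{1/4}. \tag{15}$$

Take $K=m+1$, $r_1=\dots=r_m=r=1/(3\sqrt m)$, and $r_{m+1}=3\sqrt T$, with $T\geq 1$ to be chosen. Then $R_m=1$ and $R_{m+1}\le12\sqrt T$, while $\varepsilon$ does not depend on $T$.

Under an algorithm with rate $\rho$ at every radius, the error for $F_k$ at time $T$ is at most $\rho(T)$ if $k\le m$. For $k=m+1$ and large $T$, the rate at radius $12\sqrt T$ bounds it by

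$$\frac{(12\sqrt T)^4}{(12T)^4}=T^{-2}.$$

Fix $T$ so large that both bounds are at most $\varepsilon$. Then choose $n$ and $b$ as in Lemma 4.11, with also $T\sqrt{2bT}\le\frac12$, and apply that lemma. The first $m$ stages satisfy (14), so (15) gives $t_m\ge2s_0$.

On $[t_m,t_{m+1}]$, define $R(t)=P_{m+1}(t)+2$. Then

$$R(t_m)\le3,\qquad R(t_{m+1})=3\sqrt T+2. \tag{16}$$

Since $R_m+bT+r<2$, Lemma 4.10(b) shows that Lemma 4.9 applies at each record time $t$ with radius $R(t)$. Hence, for almost every $t$ with $t/\sqrt{R(t)}\ge s_0$,

$$\dot R(t)\le\frac1{2T}+\frac{R(t)}{4t}\le\frac{R(t)}{2t}.$$

The condition $t/\sqrt{R(t)}\ge s_0$ holds strictly at $t_m$. As long as it holds, $R(t)\le3\sqrt{t/t_m}$, and therefore $t/\sqrt{R(t)}\ge t_m/\sqrt3>s_0$. By continuity, it holds on the whole interval. Thus $R(t_{m+1})\le3\sqrt T$, contradicting (16). ∎

Propositions 4.1, 4.5, 4.7, 4.8, 4.12, and 4.13, together with Remark 2.5, prove Theorem 2.6.

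## 5 Extensions

The proofs give two further conclusions.

*Visiting good points is easier than keeping the error small.* By (8) and Lemma 4.6(a), the best point visited by $\mathcal K_3$ up to normalized time $s\ge T_0$ has error at most $MR^2s^{-5}/2$. By Theorem 2.6, no algorithm has an all-time rate of this order. The barrier at exponent 4 is therefore caused by the requirement that the bound hold at every instant.

*The settling time of $\mathcal K_1$ is optimal without oscillations.* Let $b=0$ and $\alpha\le M/4$. In the proof of Proposition 4.8, take $g=\mu=2\alpha/M$. In the original units, every $L_c$ then has growth constant $\alpha$. By (11), the normalized speed is at most $\sqrt{2g}$ until the plant reaches $c_0\ge\frac12$. Every algorithm in dimension one that is oscillation-free at radius $R$ thus needs time at least

$$\tfrac14(M/\alpha)^{1/2}\sqrt{R/U}$$

on some such objective, even if it knows $\alpha$. This matches Theorem 2.6 up to a constant.

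## 6 Conclusion

For a double integrator with bounded input, we determined the optimal dimension-free, all-time rates of deterministic algorithms on smooth convex objectives. They are $s^{-2}$ without oscillations, $s^{-4}$ globally, and $s^{-4}(\ln s)^{-2}$ semiglobally.

The last two lower bounds are statements about a limit superior, and they use dimensions that grow with the horizon. When $b>0$, the lower bounds use large radii, so they do not constrain the behavior as $t\to\infty$ at one fixed radius. Our algorithms assume exact gradients and an initialized controller, and their switching times may accumulate at the minimizer. We have not established the well-posedness and robustness properties studied in [1] for them. Our constants are not optimized, and those for $\mathcal K_3$ are very large. Robust implementations, randomized algorithms, and the exact constants remain open.

## Appendix A: Proof of Lemma 4.3

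Let $a=v-x$, $q=y-v'$, $d=v'-x'$, $B=A/\Lambda$, and $v^+=v-\theta q$. The definition of $\tau$ gives

$$B\tau=(2\theta-1)(1-\tau). \tag{17}$$

The certificate from $y$ can be written as

$$2\Lambda\big(L(x')-L(w)\big)\le2\langle q,y-w\rangle-|q|^2-|d|^2-E'.$$

Add $B$ times this inequality at the point $x$ to $\theta$ times the inequality at $w$. Then add the identity

$$|v^+-w|^2-|v-w|^2=-2\theta\langle q,v-w\rangle+\theta^2|q|^2.$$

Using $y-x=\tau a$, $y-v=-(1-\tau)a$, and (17), we obtain

$$\begin{aligned}
&2(A+\theta\Lambda)\big(L(x')-L(w)\big)+|v^+-w|^2-2A\big(L(x)-L(w)\big)-|v-w|^2\\
&\qquad\le2(\theta-1)(1-\tau)\langle q,a\rangle+\theta^2|q|^2-(B+\theta)\big(|q|^2+|d|^2+E'\big).
\end{aligned}\tag{18}$$

Next, $v^+-x'=(1-\tau)a-(\theta-1)q+d$. By (17), $(1-\tau)/\tau\le B$, so

$$2(1-\tau)\langle a,d\rangle\le\tau(1-\tau)|a|^2+B|d|^2.$$

Also, $-2(\theta-1)\langle q,d\rangle\le(\theta-1)(|q|^2+|d|^2)$. Expanding the square therefore gives

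$$|v^+-x'|^2-|a|^2\le-\tau|a|^2-2(\theta-1)(1-\tau)\langle q,a\rangle+\theta(\theta-1)|q|^2+(B+\theta)|d|^2. \tag{19}$$

In the sum of (18) and (19), the terms in $\langle q,a\rangle$ and $|d|^2$ cancel. The coefficient of $|q|^2$ is $2\theta(\theta-1)-B\le0$. The right-hand side of the sum is thus at most $-\tau|a|^2-(B+\theta)E'$. Adding the certificate of $(x,v,A,E)$ from $y_0$ completes the proof. ∎
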